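# Class Probability Matching with Defensive Calibration: Exact Oracle Inequalities for Label Shift Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study label shift adaptation with a possibly misspecified class of networks. The generalization bound of Wen, Betken and Hang (2024) for class probability matching multiplies the source approximation error by a distribution-dependent constant, converges at the rate $n_p^{-1/2}$, and requires identifiable class probabilities. We replace their calibration step by *defensive calibration*. It returns one source-trained predictor whose reweighted versions compete with the best network for every target simultaneously. Combined with class probability matching, it satisfies an oracle inequality with leading constant one. For identifiable class probabilities, the remainder has order $1/n_p+1/n_q$ and is minimax optimal, both up to logarithms. Without identifiability, the remainder converges to an information radius that no method can improve. We also treat relaxed label shift, and we prove that no recalibration of a single network can give these guarantees.

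## 1 Introduction

Domain adaptation uses labeled data from a source distribution $P$ and unlabeled data from a target distribution $Q$ to predict labels under $Q$. Under label shift, the two distributions share their class-conditional laws. The target posterior is then the source posterior reweighted by the class probability ratio $w^*_y=q(y)/p(y)$ (Saerens et al., 2002).

One family of methods trains and calibrates a network on the source, estimates $w^*$, and reweights the output (Alexandari et al., 2020). Class probability matching with calibrated networks (CPMCN) belongs to this family. For a network class $\mathcal F$ of VC dimension $D$ and the cross-entropy risk $\mathcal R$, Theorem 5.5 of Wen et al. (2024) states that

$$\mathcal R_q(\widehat q)-\mathcal R_q^*\lesssim\Big(\inf_{f\in\mathcal F}\mathcal R_p(f)-\mathcal R_p^*\Big)+\sqrt{D\log n_p/n_p}+\log n_q/n_q. \tag{1}$$

The class-conditional laws are assumed linearly independent, and their conditioning enters the hidden constant, which also multiplies the approximation error. The weight estimation bounds of Garg et al. (2020) and Lecestre (2025) likewise contain a miscalibration or misspecification term. Optimal prediction rates are known under smoothness assumptions on the true distribution (Maity et al., 2022; Wen et al., 2023).

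A second family retrains on the reweighted source sample. For bounded losses, Azizzadenesheli et al. (2019) compare the retrained model with the best model for the target, with leading constant one. Their remainder has order $n_p^{-1/2}+n_q^{-1/2}$, and the source data are needed again for each target.

In this paper, we obtain leading constant one together with fast rates, without retraining. To our knowledge, this combination is new for label shift even if retraining is allowed. Our contributions are as follows.

*(i)* We construct one source-trained predictor that satisfies an exact oracle inequality for all targets and all weight vectors simultaneously. Wrong weights cost their Kullback–Leibler divergence from the true weights, again with leading constant one.

*(ii)* We improve Eq. (1) in its benchmark, its leading constant and its rate. We also give a sharp version without linear independence, and we cover relaxed label shift, which Wen et al. (2024) leave open.

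*(iii)* We prove lower bounds that match up to logarithms in the identifiable case and in the exact limit otherwise. We also show that the calibration step of CPMCN has to be changed.

Our main tool is defensive forecasting (Vovk & Shafer, 2005). Chernov & Vovk (2009) used it to compete online under several mixable losses at once, and theirs is the closest earlier idea. Comparing real with simulated labels comes from outcome indistinguishability and omniprediction (Dwork et al., 2021; Gopalan et al., 2022, 2023). Kim et al. (2022) obtain target-independent guarantees under covariate shift. Recent work treats multiclass omniprediction (Hu et al., 2026), omniprediction for mixable losses (Liu et al., 2026), and fast batch rates from second-order online guarantees (Okoroafor, 2026).

## 2 Preliminaries

### 2.1 Domain Adaptation

Let $\mathcal X\subset\mathbb R^d$ and $\mathcal Y=[K]$ with $K\ge2$. We observe $n_p$ i.i.d. labeled points from $P$ and, independently, $n_q$ i.i.d. points from the marginal $Q_X$. A *predictor* is a measurable map from $\mathcal X$ to the simplex $\Delta^{K-1}$. Its target risk is $\mathcal R_q(f):=\mathbb E_Q[-\log f_Y(X)]$, the minimal risk is $\mathcal R_q^*$, and the source quantities are defined analogously. We study the regret

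$$\mathrm{Reg}_q(g):=\mathcal R_q(g)-\inf_{f\in\mathcal F}\mathcal R_q(f).$$

Here $\mathcal F$ is any class of predictors, subject to the usual measurability conventions, such that the sets $\{(x,y,t):f_y(x)>t\}$ have VC dimension at most $D$, where $D\ge1$. The outputs of $f$ need not be bounded away from zero.

We put $n:=\lfloor n_p/3\rfloor$, assume $n\ge2K$, and take three disjoint source blocks $S_1,S_2,S_3$ of size $n$. The letters $C,c$ denote positive absolute constants that may change from line to line. For $\delta\in(0,1)$, let

$$\varepsilon_0:=\frac{K\log n+\log(1/\delta)}{n},\qquad \varepsilon_1:=\varepsilon_0+\frac{D\log n}{n}.$$

### 2.2 Label Shift

Suppose that $p(y)>0$ for all $y$. For $w\in[0,\infty)^K$, let $P^w$ be the measure with density $w_y$ with respect to $P$. Write $H^2(Q,Q'):=\int(\sqrt{dQ}-\sqrt{dQ'})^2$.

**Assumption 2.1 (Relaxed label shift).** For given $W\in[1,n]$ and $\rho\ge0$, we have $\|w^*\|_\infty\le W$ and $H^2(Q,P^{w^*})\le\rho$.

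Label shift is the case $\rho=0$. Classes may be absent from the target. The proof of Eq. (1) also confines the weights to a box.

For $v\in\Delta^{K-1}$, define

$$r_w(v):=\langle w,v\rangle,\qquad (T_wv)_y:=w_yv_y/r_w(v).$$

Under label shift, $q(\cdot|x)=T_{w^*}p(\cdot|x)$. With $\mathrm{kl}(a,b):=a\log(a/b)-a+b$, we compare weight vectors by

$$\mathrm{KL}_p(w'\|w):=\sum_yp(y)\,\mathrm{kl}(w'_y,w_y).$$

If $(w'_yp(y))_y$ and $(w_yp(y))_y$ are probability vectors, this is their usual KL divergence. The log-sum inequality states that, for nonzero nonnegative vectors $a,b$,

$$\|a\|_1\,\mathrm{KL}\Big(\frac a{\|a\|_1}\Big\|\frac b{\|b\|_1}\Big)\le\sum_y\mathrm{kl}(a_y,b_y). \tag{2}$$

## 3 Defensive Calibration Framework

**Real and simulated labels.** If labels were drawn from our own forecasts, reweighting those forecasts would be optimal for every label shift. We construct forecasts for which real labels behave like such simulated labels on the statistics needed to prove this optimality.

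Let $\mathcal V:=\{v\in\Delta^{K-1}:nv_y\in\{1,2,\dots\}\text{ for all }y\}$. A *forecaster* is a Markov kernel $\mu(v|x)$ from $\mathcal X$ to $\mathcal V$. We extend every measure on pairs $(X,Y)$ to triples $(X,V,Y)$ by drawing $V\sim\mu(\cdot|X)$, conditionally independently of $Y$. Integrals are written as $Q\phi$.

The simulated law $\widetilde P$ draws $(X,V)$ as under $P$ and then draws $Y\sim V$. Let $\widetilde P^w$ have density $w_y$ with respect to $\widetilde P$. Under $\widetilde P^w$, the pair $(X,V)$ has density $r_w(V)$ with respect to its law under $P$, and the conditional law of $Y$ is $T_wV$.

**A finite set of networks.** Fix a sequence of predictors $f^{(1)},f^{(2)},\dots$ that is $L_2(\nu)$-dense among predictors for every Borel probability $\nu$. Rational step functions on dyadic grids will do. Put $\mathcal F_n:=\mathcal F\cup\{f^{(1)},\dots,f^{(n)}\}$. The added functions serve to identify the weights when $\mathcal F$ is uninformative.

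Round each predictor $f$ to the predictor $f^\circ$ with $f^\circ_y\propto\max\{1,\lceil nf_y\rceil\}$. Let $\mathcal N$ contain one rounded member of $\mathcal F$ for each pattern of rounded values on $S_1$, together with the roundings of $f^{(1)},\dots,f^{(n)}$.

**Tests.** For $w,w'\in[1/n,n]^K$, put

$$s_{w,w'}:=\frac{r_{w'}-r_w}{r_{w'}+r_w}.$$

Let $\Phi_0$ consist of all $s_{w,w'}$ and $s_{w,w'}^2$. Let $\Phi_1$ consist of the following functions of $(x,v,y)$:

$$\frac1{3\log n}\log\frac{f_y(x)}{(T_wv)_y},\qquad a_yg(x),\qquad\frac{2a_yg(x)-g(x)^2}3, \tag{3}$$

where $f\in\mathcal N$, $w\in[1/n,n]^K$, $g=\langle b,f\rangle$ and $a,b\in[-1,1]^K$. Since $f_y$ and $(T_wv)_y$ lie in $[n^{-3},1]$, all tests take values in $[-1,1]$.

**The forecaster.** For $\phi\in\Phi_j$, $\theta\in[0,1]$ and $u\in[0,1]^K$, define

$$\chi:=u_y\frac{\theta\phi}{8-\theta\phi},\qquad\psi(x,v,y):=\chi(x,v,y)-\sum_kv_k(\chi+4\chi^2)(x,v,k). \tag{4}$$

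Let $\Psi_j$ be a smallest subset of these functions $\psi$ that is a $1/n$-net in the supremum norm. On the disjoint union of $\Psi_0$ and $\Psi_1$, set $\omega_1(\psi):=1/(2|\Psi_j|)$ for $\psi\in\Psi_j$. Enumerate $S_2$ as $(X_t,Y_t)_{t\le n}$. At step $t$, choose for each $x$ a distribution $\mu_t(\cdot|x)$ on $\mathcal V$ minimizing

$$\max_y\sum_\psi\omega_t(\psi)E_{t,\psi}(x,y),\qquad\text{where }E_{t,\psi}(x,y):=\sum_v\frac{\mu_t(v|x)}{1-\psi(x,v,y)}. \tag{5}$$

Then set $\omega_{t+1}(\psi):=\omega_t(\psi)E_{t,\psi}(X_t,Y_t)$. The output is $\mu:=n^{-1}\sum_t\mu_t$. The tests depend on $x$ through a finite partition, so these choices can be made measurably.

**Theorem 3.1 (Calibration).** *With probability at least $1-\delta/5$, the following holds simultaneously for all $j\in\{0,1\}$, $\phi\in\Phi_j$, $\theta\in(0,1]$, $W\ge1$, $w\in[0,W]^K$ and all distributions $Q$:*

$$Q\phi\le\widetilde P^w(\phi+\theta\phi^2)+\frac C\theta\big(W\varepsilon_j+H^2(Q,P^w)\big).$$

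## 4 Class Probability Matching Algorithm

**The source predictor.** Averaging logits gives one deterministic predictor,

$$\widehat p(y|x)\propto\exp\Big(\sum_v\mu(v|x)\log v_y\Big). \tag{6}$$

It does not depend on the target or on $W,\rho,\delta$.

**Estimation of the probability ratio.** For a function $h$ on $\mathcal V$, let $\widehat Qh$ and $\widehat Ph$ be the averages of $\sum_v\mu(v|X_i)h(v)$ over the target sample and over $S_3$, respectively. In our setting, the matching equations of Wen et al. (2024) become $\widehat Q(V_y/r_w)=\widehat PV_y$. We compare two weight vectors through the residual at their midpoint:

$$\Gamma(w,w'):=\sum_y(w'_y-w_y)\Big(\widehat Q\frac{V_y}{r_{(w+w')/2}}-\widehat PV_y\Big)=2\widehat Qs_{w,w'}-\widehat P(r_{w'}-r_w).$$

Bounded pairwise comparisons of this kind follow Baraud et al. (2017), whose method Lecestre (2025) applied to label shift. Put $\mathcal W:=[1/n,W]^K$ and

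$$\zeta:=W\varepsilon_0+\frac{K\log(2Wn_q)+\log(1/\delta)}{n_q}+\rho.$$

With the absolute constant $C_0$ of Proposition B.1, the set of approximate solutions is

$$\widehat\Theta:=\Big\{w\in\mathcal W:\max_{w'\in\mathcal W}\Gamma(w,w')\le C_0\zeta\Big\}. \tag{7}$$

Let $\bar p$ be the vector of label frequencies in $S_3$. We take $\widehat w$ to be a center of $\widehat\Theta$, that is, a minimizer in

$$\widehat{\mathrm{rad}}:=\min_{w\in\mathcal W}\max_{w'\in\widehat\Theta}\mathrm{KL}_{\bar p}(w'\|w). \tag{8}$$

If $\widehat\Theta$ is empty, we put $\widehat w:=\mathbf 1$.

> **Algorithm 1: Class Probability Matching with Defensive Calibration**
>
> 1. Form $\mathcal N$ from $S_1$, and $\mu$ from $S_2$ by Eq. (5).
> 2. Compute $\widehat p(y|x)$ by Eq. (6), and $\widehat PV$ and $\bar p$ from $S_3$.
> 3. Given the target sample and $W,\rho,\delta$, compute $\widehat w$ by Eqs. (7) and (8).
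> 4. Output $\widehat q(\cdot|x):=T_{\widehat w}\widehat p(\cdot|x)$.

**Comparison with CPMCN.** Both algorithms finish training before the target is seen and adapt by the same reweighting formula. Our improvement is statistical. Calibration takes polynomial time for fixed $K$ and a finite list of networks, but in general it involves $n^{O(D+K)}$ tests.

## 5 Theoretical Results

We first bound the regret for arbitrary weights, then analyze Algorithm 1, and finally give lower bounds.

**Theorem 5.1 (Uniform Oracle Inequality).** *With probability at least $1-\delta$ over the source sample, simultaneously for all distributions $Q$, all $W\in[1,n]$, $w'\in[0,W]^K$ and $w\in[1/n,W]^K$,*

$$\mathrm{Reg}_q(T_w\widehat p)\le\Big(\sqrt{\mathrm{KL}_p(w'\|w)}+C\sqrt{\big(W\varepsilon_1+H^2(Q,P^{w'})\big)\log n}\Big)^2.$$

Under label shift, the choice $w'=w^*$ removes the Hellinger term. Since the bound is uniform, $w$ may come from any estimator.

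To quantify identifiability, let $q_{\min}:=\min_yq(y)$. Let $\sigma\in[0,1]$ be the largest number such that, whenever $\|a\|_\infty=1$,

$$\sup_g\mathbb E_Q\big[2a_Yg(X)-g(X)^2\big]\ge\sigma\,\mathbb E_Qa_Y^2. \tag{9}$$

The supremum is over $g=\langle b,f\rangle$ with $f\in\mathcal F_n$ and $b\in[-1,1]^K$. Define $\sigma^*$ in the same way using all bounded measurable $g$.

**Remark 5.2.** *Suppose $q_{\min}>0$. Then $\sigma^*>0$ if and only if the laws $q(x|y)$ are linearly independent. Moreover, $\sigma\to\sigma^*$ as $n\to\infty$, uniformly in $\mathcal F$, and $\sigma=\sigma^*$ if $q(\cdot|x)\in\mathcal F$.*

Without linear independence, the distribution of the data determines only the set $\Theta:=\{w\in[0,W]^K:P^w_X=Q_X\}$. Its information radius is

$$\mathrm{rad}(\Theta):=\inf_{w\ge0}\sup_{w'\in\Theta}\mathrm{KL}_p(w'\|w).$$

**Theorem 5.3 (Generalization Bound).** *Let Assumption 2.1 hold and let $\widehat q$ be the output of Algorithm 1. With probability at least $1-\delta$, the following statements hold.*

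*(i) Without further assumptions,*

$$\mathrm{Reg}_q(\widehat q)\le\Big(\widehat{\mathrm{rad}}^{1/2}+C\sqrt{(W\varepsilon_1+\rho)\log n}\Big)^2.$$

*(ii) If $W\varepsilon_1+\zeta\le c\,\sigma q_{\min}$, then*

$$\mathcal R_q(\widehat q)\le\inf_{f\in\mathcal F}\mathcal R_q(f)+C(W\varepsilon_1+\rho)\log n+C\zeta/\sigma.$$

*(iii) If $\rho=0$ and $\tau:=(\varepsilon_1\log n+\zeta)^{1/2}\le\tau_0$, then*

$$\mathcal R_q(\widehat q)\le\inf_{f\in\mathcal F}\mathcal R_q(f)+\mathrm{rad}(\Theta)+A\tau\log(1/\tau),$$

*where $A,\tau_0>0$ depend only on $P$ and $W$.*

**Comparison with Eq. (1).** Take the setting of Wen et al. (2024): $\rho=0$, $q_{\min}>0$, linear independence, and networks with a free output bias, so that $T_{w^*}\mathcal F\subset\mathcal F$. Apply Eq. (2) to $a_y=w_y^*p(y|x)$ and $b_y=w_y^*f_y(x)$, and integrate over $P_X$. This gives

$$\mathcal R_q(T_{w^*}f)-\mathcal R_q^*\le\|w^*\|_\infty\big(\mathcal R_p(f)-\mathcal R_p^*\big).$$

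Take $\delta=1/n_p+1/n_q$. By Remark 5.2, part (ii) applies once $n_q$ and $n_p/(D\log n_p)$ exceed a constant depending on $P,Q,W$. It yields

$$\mathcal R_q(\widehat q)-\mathcal R_q^*\le\|w^*\|_\infty\Big(\inf_{f\in\mathcal F}\mathcal R_p(f)-\mathcal R_p^*\Big)+O\Big(\frac{D\log^2n_p}{n_p}+\frac{\log n_q}{n_q}\Big).$$

Thus conditioning no longer amplifies the approximation error, and the source estimation term is squared, up to one logarithm. Part (ii) itself is stronger, because its benchmark is the best network for the target.

**Theorem 5.4 (Lower Bounds).**

*(i) Let $3\le K\le D$, $W\ge4$, $0<s\le1/8$, $\rho\ge0$ and $n_p,n_q\ge1$. There is a class $\mathcal F$ of dimension at most $D$ with the following property. For every estimator $\widehat q$, some $(P,Q)$ with $\|w^*\|_\infty\le W$, $H^2(Q,P^{w^*})\le\rho$, $\sigma\ge s$, $q_{\min}\ge1/(4K)$ and $q(\cdot|x)\in\mathcal F$ satisfies, with probability at least $1/7$,*

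$$\mathrm{Reg}_q(\widehat q)\ge c\min\Big\{1,\ \frac{WD}{n_p}+\frac1s\Big(\frac{WK}{n_p}+\frac K{n_q}+\rho\Big)\Big\}.$$

*(ii) Let $\rho=0$, and let $\mathcal F$ contain the posterior of $P^w$ for every $w\in\Theta$. Every estimator has expected regret at least $\mathrm{rad}(\Theta)$ in the worst case over these targets, even if it knows $P$ and $Q_X$.*

*(iii) There are a source $P$ and a class $\mathcal F$ with $K=4$ and $D\le16$ for which the following holds over label shifts with $\|w^*\|_\infty\le3/2$, $q_{\min}\ge1/8$ and $\sigma^*=1$. Suppose a method selects one $f\in\mathcal F$ and predicts by an arbitrary data-dependent function of $f(x)$. For some target, its regret is at least $c/\sqrt{n_q}$ with probability at least $1/4$. If $f$ is selected from the source sample alone, then for some target its regret is at least $(\log2)/2$ with probability at least $1/2$.*

Part (i) matches Theorem 5.3(ii) up to logarithms, in the range where that result applies. It allows retraining and assumes a correct model, so misspecification and training before the target is seen cost at most logarithmic factors. Part (ii) shows that the radius in Theorem 5.3(iii) is exact. Part (iii) covers CPMCN with any recalibration of its network. It adapts the known suboptimality of selectors in aggregation (Juditsky et al., 2008).

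## 6 Conclusion

One defensively calibrated predictor competes, after reweighting, with the best network under every label shift. Together with class probability matching, it attains the minimax regret up to logarithms when the weights are identifiable, and the exact limiting regret when they are not. The optimal logarithmic factors and an efficient implementation for many classes remain open.

## A Proofs Related to Section 3

**Lemma A.1.** *We have $\log|\mathcal N|\le CD\log n$. With probability at least $1-\delta/5$, every $f\in\mathcal F_n$ has a representative $\tilde f\in\mathcal N$ such that, for all $Q$, $W\ge1$ and $w\in[0,W]^K$,*

$$\mathcal R_q(\tilde f)\le\mathcal R_q(f)+C\beta\log n,\qquad\mathbb E_Q\|\tilde f-f\|_1\le C\beta,$$

*where $\beta:=W\varepsilon_1+H^2(Q,P^w)$.*

*Proof.* Rounding gives $f_y^\circ\ge\max\{1,nf_y\}/(n+K)$. Hence $\mathcal R_q(f^\circ)\le\mathcal R_q(f)+K/n$ and $\|f^\circ-f\|_1\le2K/n$. This settles the claim for the added functions.

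For $f\in\mathcal F$, the value $f^\circ(x)$ is determined by the indicators $\mathbf 1\{f_y(x)>i/n\}$, $y\in[K]$, $i\in[n-1]$. By Sauer's lemma, the rounded class has at most $(2Kn^2)^D\le n^{3D}$ patterns on $2n$ points. This bounds $|\mathcal N|$. It also shows that the disagreement sets $\{f^\circ\ne g^\circ\}$ have growth function $\Pi(2n)\le n^{6D}$.

The $\epsilon$-net theorem (Blumer et al., 1989) states that, for $t\ge8/n$, the probability that $n$ i.i.d. points miss some set of mass greater than $t$ in such a class is at most $2\Pi(2n)2^{-tn/2}$. Let $\tilde f$ have the same pattern as $f^\circ$ on $S_1$. With the stated probability, all the sets $G=\{\tilde f\ne f^\circ\}$ satisfy $P(G)\le C\varepsilon_1$. Therefore

$$Q(G)\le2P^w(G)+2H^2(Q,P^w)\le C\beta.$$

On $G$, the loss of $\tilde f$ is at most $\log(n+K)$ and the $\ell_1$-distance is at most $2$. Both claims follow. ∎

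*Proof of Theorem 3.1.* We condition on $S_1$.

*Step 1: The size of the nets.* For fixed $f\in\mathcal N$ and a fixed type of test, $\psi$ depends on at most $3K+1$ coordinates of $\log w,\log w',a,b,u,\theta$. These lie in $[-\log n,\log n]$. The dependence is Lipschitz in supremum norms with an absolute constant, because $\log r_w$ is $1$-Lipschitz in $\log w$ and $s_{w,w'}=\tanh(\frac12\log(r_{w'}/r_w))$. Thus

$$\log|\Psi_0|\le CK\log n,\qquad\log|\Psi_1|\le C(D+K)\log n.$$

*Step 2: The total weight stays small.* Fix $(x,v)$, let a bar denote expectation over $y\sim v$, and put $m:=\overline{\chi^2}$. Since $|\chi|\le1/7$, we have $\psi\le1/2$, $\overline\psi=-4m$ and $\overline{\psi^2}\le m+16m^2\le2m$. The inequality $(1-\psi)^{-1}\le1+\psi+2\psi^2$ gives

$$\sum_y\frac{v_y}{1-\psi(x,v,y)}\le1. \tag{10}$$

Let $\gamma:=n/(n-K)$. Every $\nu\in\Delta^{K-1}$ satisfies $\nu\le\gamma v$ for some $v\in\mathcal V$. Indeed, the integers $\max\{1,\lceil(n-K)\nu_y\rceil\}$ sum to at most $n$ and can be increased to sum to $n$. By Eq. (10) and the minimax theorem for finite games, the minimum in Eq. (5) is at most $\gamma\sum_\psi\omega_t(\psi)$. Consequently, for every $\psi$ in the nets,

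$$\omega_1(\psi)\prod_{t\le n}E_{t,\psi}(X_t,Y_t)\le\gamma^n\le\exp(2K). \tag{11}$$

*Step 3: Passing to expectations.* Put $m_{t,\psi}:=P(1/E_{t,\psi})$, which is determined before step $t$. The random variable

$$\sum_\psi\omega_1(\psi)\prod_{t\le n}\frac1{m_{t,\psi}E_{t,\psi}(X_t,Y_t)}$$

has mean one, so it is at most $5/\delta$ with probability at least $1-\delta/5$. On this event, multiplying each summand by Eq. (11) gives

$$-\sum_t\log m_{t,\psi}\le2K+2\log(2|\Psi_j|)+\log(5/\delta),\qquad\psi\in\Psi_j.$$

By Jensen's inequality, $1/E_{t,\psi}\le\sum_v\mu_t(v|x)(1-\psi)$. Hence

$$P\psi\le\frac1n\sum_t(1-m_{t,\psi})\le-\frac1n\sum_t\log m_{t,\psi}\le C\varepsilon_j.$$

The net property extends this to every function in Eq. (4), that is,

$$P\chi\le\widetilde P(\chi+4\chi^2)+C\varepsilon_j. \tag{12}$$

*Step 4: Changing the measure.* For $a,b\ge0$ and $t<1$, we have

$$at\le b\frac t{1-t}+(\sqrt a-\sqrt b)^2,$$

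because the difference between the two sides is $(\sqrt{a(1-t)}-\sqrt{b/(1-t)})^2$. Apply this to the densities of $Q$ and $P^w$ with $t=\theta\phi/8$, and put $h:=\theta\phi/(8-\theta\phi)$. Then Eq. (12) with $u=w/W$, together with $u_y^2\le u_y$, yields

$$\frac\theta8Q\phi\le P^wh+H^2(Q,P^w)\le\widetilde P^w(h+4h^2)+CW\varepsilon_j+H^2(Q,P^w).$$

Finally, $h+4h^2\le\theta\phi/8+(1/56+4/49)\theta^2\phi^2\le(\theta\phi+\theta^2\phi^2)/8$. ∎

## B Proofs Related to Section 5

### B.1 Proof of Theorem 5.1

Work on the events of Lemma A.1 and Theorem 3.1. Put $B:=3\log n\ge4$ and $\beta:=W\varepsilon_1+H^2(Q,P^{w'})$. Fix $f\in\mathcal N$ and let $\xi:=\log\big(f_y(x)/(T_wv)_y\big)$.

The loss $-\log(T_wv)_y$ is a log-sum-exp function of $\log v$ minus an affine function, so it is convex in $\log v$ for every $w$. By Eq. (6) and Jensen's inequality,

$$\mathcal R_q(T_w\widehat p)-\mathcal R_q(f)\le Q\xi.$$

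For $\theta\in(0,1]$, Theorem 3.1 with test $\xi/B$ and parameter $\theta/3$ gives

$$Q\xi\le\widetilde P^{w'}\Big(\xi+\frac\theta{3B}\xi^2\Big)+\frac{CB\beta}\theta. \tag{13}$$

The integral vanishes if $w'=0$. Otherwise, fix $(x,v)$ and put $\eta:=T_{w'}v$ and $g:=T_wv$. We use

$$z^2\le(2+B)(e^{-z}-1+z),\qquad z\le B.$$

For $z\le0$ this follows from Taylor's formula, and for $z\ge0$ from $e^{-z}\ge(2-z)/(2+z)$. Taking $z=\log(\eta_y/f_y)$ and averaging over $\eta$ gives $\sum_y\eta_y\log^2(\eta_y/f_y)\le(2+B)\mathrm{KL}(\eta\|f)$. The same holds for $g$, so

$$\sum_y\eta_y\xi^2\le3B\big(\mathrm{KL}(\eta\|f)+\mathrm{KL}(\eta\|g)\big).$$

Since $\sum_y\eta_y\xi=\mathrm{KL}(\eta\|g)-\mathrm{KL}(\eta\|f)$, we obtain

$$\sum_y\eta_y\Big(\xi+\frac\theta{3B}\xi^2\Big)\le(1+\theta)\mathrm{KL}(\eta\|g).$$

Let $\ell_y:=\mathrm{kl}(w'_y,w_y)\in[0,BW]$. Eq. (2) gives $r_{w'}(v)\mathrm{KL}(\eta\|g)\le\sum_yv_y\ell_y$. Thus the integral in Eq. (13) is at most $(1+\theta)\widetilde P\ell_Y$.

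The function $-\ell_y/(BW)$ is a test of the second type in Eq. (3), with $b=\mathbf 1$. Theorem 3.1 with target $P$, unit weights and parameter $\theta/2$ gives

$$(1-\theta/2)\widetilde P\ell_Y\le\mathrm{KL}_p(w'\|w)+CBW\varepsilon_1/\theta.$$

Combining these bounds with Lemma A.1 yields

$$\mathrm{Reg}_q(T_w\widehat p)\le(1+3\theta)\mathrm{KL}_p(w'\|w)+CB\beta/\theta.$$

Optimizing over $\theta\in(0,1]$ proves the theorem. ∎

### B.2 Proof of Remark 5.2

With $m_a(x):=\langle a,q(\cdot|x)\rangle$, we have

$$\mathbb E_Q(2a_Yg-g^2)=\mathbb E_Qm_a^2-\mathbb E_Q(g-m_a)^2.$$

Hence $\sigma^*=\min_{\|a\|_\infty=1}\mathbb E_Qm_a^2/\mathbb E_Qa_Y^2$. Since $m_aQ_X=\sum_ya_yq(y)Q(\cdot|y)$, this minimum is positive exactly under linear independence. Choosing $b=a$ in Eq. (9) gives

$$\sigma^*-q_{\min}^{-1}\inf_{f\in\mathcal F_n}\mathbb E_Q\|f(X)-q(\cdot|X)\|_1^2\le\sigma\le\sigma^*,$$

which implies the remaining claims. ∎

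### B.3 Proof of Theorem 5.3

We first locate $\widehat\Theta$ and then bound its radius. Put $w^\circ_y:=\max\{w_y^*,1/n\}$, $r:=r_{w^\circ}$ and $\widetilde Q:=\widetilde P^{w^\circ}$. Then $H^2(Q,P^{w^\circ})\le2\rho+2/n$. Define

$$\mathcal L(w):=P\frac{(r_w-r)^2}{r_w+r}.$$

**Proposition B.1.** *There is an absolute constant $C_0$ such that, on the event of Theorem 3.1 and outside a further event of probability at most $2\delta/5$, we have $w^\circ\in\widehat\Theta$ and $\mathcal L(w)\le4C_0\zeta$ for all $w\in\widehat\Theta$.*

*Proof.* Condition on $S_1$ and $S_2$. Consider $N$ fixed functions $h:\mathcal V\to[-1,1]$ and a fixed $\theta\in(0,1]$. Jensen's inequality, $e^t\le1+t+t^2$ for $|t|\le1$, and Markov's inequality show that, with probability at least $1-\delta/5$, all of them satisfy

$$\widehat Qh\le Q(h+\theta h^2)+\frac{\log(5N/\delta)}{\theta n_q}. \tag{14}$$

The analogous statement holds for $\widehat P$.

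For $w\in\mathcal W$, round its coordinates upward to a point $w^+$ of a fixed grid in $\mathcal W$ with mesh at most $1/n_q$ and at most $(2Wn_q)^K$ points. Write $s:=s_{w^\circ,w}$ and $s_+:=s_{w^\circ,w^+}$. The derivative of $(t-r)/(t+r)$ for $t\ge0$ lies in $[0,2/r]$, so $0\le r(s_+-s)\le2/n_q$.

Apply Eq. (14) to $s_+$ with $\theta=1/32$. Then apply Theorem 3.1 to $s_+$ with $\theta=1/16$ and to $s_+^2$ with $\theta=1$. This gives

$$\widehat Qs\le\widehat Qs_+\le\widetilde Q(s_++s_+^2/8)+C\zeta\le\widetilde Q(s+s^2/8)+C\zeta.$$

Next, apply the source version of Eq. (14) to $(r-r_w)/W$ with $\theta=1/8$, on a grid of mesh $1/n$. These functions are $1$-Lipschitz in $w$, and $r_w+r\le2W$. Thus, for all $w\in\mathcal W$,

$$-\widehat P(r_w-r)\le-P(r_w-r)+\mathcal L(w)/4+CW\varepsilon_0.$$

Since $\widetilde Qh=P(rh)$, we have

$$2\widetilde Qs-P(r_w-r)=-\mathcal L(w),\qquad\widetilde Qs^2\le\mathcal L(w).$$

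Together, these relations give $\Gamma(w^\circ,w)\le-\mathcal L(w)/2+C_0\zeta$ for all $w\in\mathcal W$, with an absolute constant $C_0$. Hence $w^\circ\in\widehat\Theta$. For $w\in\widehat\Theta$, the antisymmetry of $\Gamma$ gives

$$C_0\zeta\ge\Gamma(w,w^\circ)\ge\mathcal L(w)/2-C_0\zeta.$$

This proves the second claim. ∎

*Proof of Theorem 5.3.* The method of types (Cover & Thomas, 2006, Theorem 11.2.1) gives $\Pr(\mathrm{KL}(\bar p\|p)>t)\le(n+1)^Ke^{-nt}$. Thus $\|\sqrt{\bar p}-\sqrt p\|_2^2\le C\varepsilon_0$ with probability at least $1-\delta/5$. On $\mathcal W$ we have $\mathrm{kl}(w'_y,w_y)\le3W\log n$, so the triangle inequality in $\ell_2$ gives

$$\Big|\sqrt{\mathrm{KL}_{\bar p}(w'\|w)}-\sqrt{\mathrm{KL}_p(w'\|w)}\Big|\le C\sqrt{W\varepsilon_0\log n},\qquad w,w'\in\mathcal W. \tag{15}$$

We intersect this event with those of Lemma A.1, Theorem 3.1 and Proposition B.1. The total failure probability is at most $\delta$.

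*(i)* Since $w^\circ\in\widehat\Theta$, we have $\mathrm{KL}_{\bar p}(w^\circ\|\widehat w)\le\widehat{\mathrm{rad}}$. Theorem 5.1 with $w'=w^\circ$ and Eq. (15) prove (i). Using Eq. (15) again, for every $w^\dagger\in\mathcal W$ we obtain

$$\mathrm{Reg}_q(\widehat q)\le\Big(\max_{w\in\widehat\Theta}\sqrt{\mathrm{KL}_p(w\|w^\dagger)}+C\sqrt{(W\varepsilon_1+\rho)\log n}\Big)^2. \tag{16}$$

*(ii)* The hypothesis implies $w_y^*\ge q_{\min}\ge1/n$, so $w^\circ=w^*$. Put $z_a:=\langle a,T_{w^*}V\rangle$ and $\|a\|_q^2:=\mathbb E_Qa_Y^2$. Let $\|a\|_\infty=1$. Theorem 3.1, applied to the third test in Eq. (3) with $\theta=1/6$, gives

$$Q(2a_Yg-g^2)\le\widetilde Q(2z_ag-g^2/2)+C(W\varepsilon_1+\rho)\le2\widetilde Qz_a^2+C(W\varepsilon_1+\rho).$$

The integrand on the left is $4$-Lipschitz in $g\in[-1,1]$. By Lemma A.1, the final bound therefore extends to all $g$ in Eq. (9). Since $\|a\|_q^2\ge q_{\min}$, for sufficiently small $c$ we get

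$$\widetilde Qz_a^2\ge\sigma\|a\|_q^2/4.$$

By homogeneity, this holds for all $a\in\mathbb R^K$.

For $w\in\widehat\Theta$, put $a_y:=w_y/w_y^*-1$. Then $r_w=r(1+z_a)$, and

$$4C_0\zeta\ge\mathcal L(w)=\widetilde Q\frac{z_a^2}{2+z_a}\ge\frac{\sigma\|a\|_q^2}{4(2+\|a\|_\infty)}.$$

If $\|a\|_\infty\ge1$, the last expression is at least $\sigma q_{\min}/12$, which is impossible for small $c$. Therefore

$$\mathrm{KL}_p(w\|w^*)\le\|a\|_q^2\le48C_0\zeta/\sigma,$$

where we used $(1+t)\log(1+t)-t\le t^2$. Eq. (16) with $w^\dagger=w^*$ proves (ii).

*(iii)* In this part, constants in $O(\cdot)$ depend only on $P$ and $W$. For a predictor $f$, define the matrix $M_f$ by $M_fa:=\mathbb E_P[a_Yf(X)]$. Its kernel contains

$$\mathcal Z:=\{a:\langle a,p(\cdot|X)\rangle=0\ \ P\text{-a.s.}\},$$

with equality for $f=p(\cdot|x)$. Rank is lower semicontinuous, so some fixed $f^{(j)}$ also gives equality. Write $M:=M_{f^{(j)}}$. Then

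$$\Theta=\{w\in[0,W]^K:Mw=Mw^*\}.$$

Since $\tau^2\ge1/n$, a small enough $\tau_0$ ensures $j\le n$.

Let $w\in\widehat\Theta$, and let $g$ be plus or minus a coordinate of the rounding of $f^{(j)}$. Apply Theorem 3.1 to $(w-w^\circ)_yg/W$, with target $P$, unit weights and $\theta=\sqrt{\varepsilon_1}$. Together with the Cauchy–Schwarz inequality, this gives

$$P[(w-w^\circ)_Yg]\le P|r_w-r|+CW\sqrt{\varepsilon_1}\le\sqrt{2W\mathcal L(w)}+CW\sqrt{\varepsilon_1}=O(\tau).$$

Undoing the rounding and replacing $w^\circ$ by $w^*$ cost $O(1/n)$, so $\|M(w-w^*)\|_\infty=O(\tau)$.

Hoffman's (1952) theorem bounds the distance to a nonempty polyhedron by a multiple of the largest constraint violation, with a factor depending only on the constraint matrix. Hence some $w^0\in\Theta$ satisfies $\|w-w^0\|_\infty=O(\tau)$.

Let $m\in[0,W]^K$ attain $\mathrm{rad}(\Theta)$. It exists because clipping at $W$ does not increase the divergence and the objective is lower semicontinuous. Put $w^\dagger_y:=\max\{m_y,\tau\}$, so that $w^\dagger\in\mathcal W$. Integrating $\partial_a\mathrm{kl}(a,b)=\log(a/b)$ and $\partial_b\mathrm{kl}(a,b)\le1$ gives

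$$\mathrm{KL}_p(w\|w^\dagger)\le\mathrm{KL}_p(w^0\|w^\dagger)+O(\tau\log(1/\tau))\le\mathrm{rad}(\Theta)+O(\tau\log(1/\tau)).$$

The center $\mathbf 1$ shows that $\mathrm{rad}(\Theta)\le\log W$. The remaining terms in the expansion of Eq. (16) are therefore $O(\tau)$. ∎

### B.4 Proof of Theorem 5.4

We use the following fact. If two $\{\pm1\}$-valued variables have means in $[-5/8,5/8]$ that differ by $h$, then their $\chi^2$-divergence is at most $2h^2$. The same bound then holds for their KL divergence and squared Hellinger distance.

*(i)* It suffices to treat each of the four summands separately and choose the largest. We use $m$ cells, each of source mass $2/(mW)$ and target mass $1/(2m)$. In cell $j$, the feature is $(j,z)$ with $z=\pm1$, and the label is one of two classes, coded by $y=\pm1$. These two labels are equally likely in the source.

Each cell has a parameter $\theta=\theta_j\in\{-t,t\}$. Put $\kappa:=\sqrt{2s}\le1/2$ and $t^2:=c_1\min\{1,\lambda\}$, where $c_1\le1/64$ is a small absolute constant and $\lambda$ is given in the table.

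| Case | Target mean of $y$ | Source mean of $z$ given $y$ | Target mean of $z$ given $y$ | $\lambda$ |
|---|---|---|---|---|
| (a) | $0$ | $(1/2+\theta)y$ | $(1/2+\theta)y$ | $mW/n_p$ |
| (b) | $\theta$ | $\kappa y$ | $\kappa y$ | $m/(\kappa^2n_q)$ |
| (c) | $\theta$ | $\kappa(y-\theta)$ | $\kappa(y-\theta)$ | $mW/(\kappa^2n_p)$ |
| (d) | $\theta$ | $\kappa y$ | $\kappa(y-\theta)$ | $\rho/\kappa^2$ |

In (a), $m=D$ and all cells use the same two classes. In the other cases, $m=\lfloor(K-1)/2\rfloor$ and each cell has its own two classes. Each unused class occupies its own feature point, and these classes share the remaining mass equally. Let $\mathcal F$ consist of the $2^m$ target posteriors, so its dimension is at most $m\le D$.

The bounds on $w^*$ and $q_{\min}$ follow from the masses above. Cases (a)–(c) are exact label shifts, and in (d) we have $H^2(Q,P^{w^*})\le2\kappa^2t^2\le\rho$. Within a cell, the squared target correlation of $y$ and $z$ is at least $9/64$ in (a), and at least $\kappa^2(1-t^2)$ otherwise. Both are at least $s$. Every function of the label is affine in $y$ on a cell, so Remark 5.2 and its proof give $\sigma=\sigma^*\ge s$.

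When one $\theta_j$ is flipped, the KL divergence between the two laws of the data is at most

$$\frac{16n_pt^2}{mW},\qquad\frac{4n_q\kappa^2t^2}m,\qquad\frac{16n_p\kappa^2t^2}{mW},\qquad0$$

in the four cases. By Pinsker's inequality, their total variation distance is at most $1/2$. Under the uniform prior, any estimator therefore gets each $\theta_j$ wrong with probability at least $1/4$. It follows that, with probability at least $1/7$, it gets at least $m/8$ coordinates wrong.

The target posterior mean of $y$ at $(j,1)$ is $1/2+\theta$ in (a), $(\theta+\kappa)/(1+\kappa\theta)$ in (b), and $\theta+\kappa(1-\theta^2)$ in (c) and (d). Its two possible values differ by at least $t$. Estimate $\theta_j$ by choosing the value closer to $\widehat q(+1|j,1)-\widehat q(-1|j,1)$.

The point $(j,1)$ has target mass at least $1/(8m)$. By Pinsker's inequality, each wrong coordinate contributes at least $t^2/(64m)$ to the regret. Hence, for some parameter vector, the regret is at least $t^2/512$ with probability at least $1/7$.

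*(ii)* The data have the same law under all targets $P^w$, $w\in\Theta$. Let $g:=\mathbb E\widehat q$ and $m_y:=\int g_y\,dQ_X/p(y)$. By Jensen's inequality and data processing, the expected regret under $P^w$ is at least

$$\mathrm{KL}(P^w\|Q_X\otimes g)\ge\mathrm{KL}_p(w\|m).$$

The supremum of the right-hand side over $\Theta$ is at least $\mathrm{rad}(\Theta)$.

*(iii)* Let $\mathcal X=[4]$, $X=Y$, and let $p$ be uniform. Let $\mathcal F=\mathcal F_{12}\cup\mathcal F_{34}$, where $\mathcal F_{ij}$ contains all predictors with $f(i)=f(j)$. Each of these two subclasses is closed under arbitrary post-processing. Members of $\mathcal F$ are described by 16 thresholds, one for each pair $(x,y)$, so $D\le16$. For $0<t\le1/2$, consider

$$q^\pm=(1\pm t,\,1\pm t,\,1\mp t,\,1\mp t)/4.$$

The best risks in $\mathcal F_{12}$ and $\mathcal F_{34}$ are $(1\pm t)(\log2)/2$ and $(1\mp t)(\log2)/2$. Selecting from the wrong subclass thus costs at least $t\log2$.

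For $t=1/(4\sqrt{n_q})$, the two laws of the data have total variation distance at most $1/2$. One of the targets therefore leads to a wrong selection with probability at least $1/4$. If the selection uses only source data, take $t=1/2$. Its law is then the same under both targets, so it is wrong for one of them with probability at least $1/2$. ∎
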